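# Certification of Tight Real Inequalities

Claude

*Autonomous unpublished manuscript*

## Exact Templates of Polynomial Size

**Abstract.** We study inequalities built from semialgebraic operations and elementary functions such as exp, log, sin and arctan, on bounded ranges. Certified solvers replace the transcendental terms by semialgebraic bounds, whose size may grow without limit as the margin of the inequality tends to zero. We show that this growth can always be avoided. If Taylor bounds are applied to integer combinations of the arguments, then every true inequality, tight or not, follows from finitely many of them by semialgebraic reasoning. For a fixed number of transcendental terms, the number and the degrees of these bounds are polynomial in the degree of the data and in the range of the arguments, and singly exponential in the number of variables. They depend neither on the coefficients nor on the margin. The proof rests on a Łojasiewicz inequality which is uniform in the coefficients: a semialgebraic set that misses the graph of the exponential map can approach it only along polynomially many hyperplanes with integer normals. No transcendence conjecture is used.

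## 1 Introduction

### 1.1 Certification of Tight Inequalities

A computer-assisted proof often ends with a list of inequalities between elementary functions on a box. The proof of the Kepler conjecture [13] is the best known case. Allamigeon, Gaubert, Magron and Werner [3] certify such inequalities in two steps. They enclose the transcendental terms between semialgebraic functions, which form a *template*, and they treat the resulting problem by sums of squares. They point to two obstacles: the size of the relaxation, and the tightness of the inequalities that occur in proofs. The next example shows how the two interact.

**Example 1.** By convexity,
$$e^{u_1}-e^{u_2}(1+u_1-u_2)\ge 0\qquad\text{on }[0,1]^2 .$$
Replace $e^{u_j}$ by a variable $y_j$ subject to semialgebraic bounds $r_j^-(u_j)\le y_j\le r_j^+(u_j)$. At $u_1=u_2=v$, $y_1=r_1^-(v)$, $y_2=e^v$, the relaxed objective equals $r_1^-(v)-e^v$. The relaxation error is therefore at least the uniform error of $r_1^-$. No choice of bounds proves the inequality, and a maxplus approximation needs on the order of $\varepsilon^{-1/2}$ parabolas to prove it up to $\varepsilon$ [12].

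One may ask whether the size of a template has to grow when the margin shrinks. We show that, with a suitable family of templates, it never has to.

### 1.2 Elementary Optimization Problems

Consider $m$ *nodes*, each with a *type* $\iota_j\in\{1,i\}$. Let $G_j$ be $\mathbb R_{>0}$ if $\iota_j=1$ and the unit circle if $\iota_j=i$. Put $G=\prod_jG_j$ and
$$\Gamma=\{(u,y)\in\mathbb R^m\times G:\ y_j=e^{\iota_ju_j},\ 1\le j\le m\}.$$
A polynomial in $y$ means a real polynomial in its real and imaginary parts. Given a polynomial $f$ and a semialgebraic set $K\subset\mathbb R^n\times[-B,B]^m\times G$, we consider
$$f^*=\inf\{f(x,u,y):\ (x,u,y)\in K,\ (u,y)\in\Gamma\}.\tag{1.1}$$

Each occurrence of exp, log, a trigonometric function or an inverse trigonometric function takes one node. For instance, $u_j=\arctan w$ is expressed by $\iota_j=i$, $|u_j|<\pi/2$ and $\operatorname{Im}y_j=w\operatorname{Re}y_j$. An irrational power takes two nodes. Semialgebraic operations are absorbed in $K$ by lifting variables [17]. Thus (1.1) covers the standard dictionary of [3], with arbitrary nesting, as long as the $u_j$ stay bounded.

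More generally, a Boolean combination of equations and inequalities is valid exactly when a certain semialgebraic set $S$ misses $\mathbb R^n\times\Gamma$. For the inequality $f\ge0$, this set is $K\cap\{f<0\}$.

### 1.3 Certificates for Transcendental Inequalities in the Literature

Methods based on approximation include templates [3], MetiTarski [2] and $\delta$-complete procedures [11]. Their general guarantees require a positive margin. So do the exact certificates of Henrion, Ibrahim and Magron along D-finite trajectories [14]. There are Positivstellensätze without a margin in large function algebras [1,15], but their multipliers belong to these algebras, so they do not reduce the problem to a polynomial one.

Taylor inequalities were studied as axioms for exponentiation by Dahn and Wolter [9]. Kovalyov [16] treats fragments of the universal theory of exponentiation, including statements in one variable. Under Schanuel's conjecture, the full theory is decidable [19] and is axiomatized by definable completeness and the differential equation [6]. For a single exponential, Vorobjov [21] gave a decision procedure with complexity bounds.

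Gabrielov [10] bounded Łojasiewicz exponents for Pfaffian functions, with multiplicative constants that depend on the data. Estimates which are uniform in the coefficients are known for the plane exponential curve [8]. Ax's theorem [4], and its uniform version due to Zilber [23], show that atypical intersections with the graph of exp come from integer linear relations. We know of no earlier polynomial bound, independent of margin and coefficients, on algebraic certificates for several transcendental terms.

### 1.4 Contribution

On $\Gamma$, the addition theorem gives $y^k=e^{\iota k\cdot u}$ for every integer vector $k$ supported on nodes of type $\iota$. We impose Taylor inequalities, called *cuts*, on these monomials. They introduce no new variable. Our results are the following.

- **Exact templates of polynomial size.** Suppose that $S$ is defined by $s$ polynomials of degree at most $d$ and misses $\mathbb R^n\times\Gamma$. Then finitely many cuts exclude every point of $S$. Their number and degrees are at most
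$$\bigl(B\,(sd)^{n+1}\bigr)^{C(m)},$$
whatever the real coefficients of $S$ (Theorem 10). In particular, (1.1) has an exact polynomial relaxation of this size, and an exact sums of squares certificate (Corollary 11).
- **A uniform Łojasiewicz inequality.** The distance from a point of $S$ to $\Gamma$ is at least a power of its distance to a few hyperplanes with integer normals. All the bounds are polynomial and independent of the coefficients (Theorem 8).
- **Lower bounds.** Some problems need $\lfloor d/n\rfloor^n$ cuts, and others need on the order of $\sqrt B$ (Proposition 13).

Two classical ideas enter the proof in quantitative form. One is the step in Ax's argument [4] which shows that the coefficients of a linear relation between closed forms are constant along leaves. The other is the use of curves of bounded length to control nearly critical values, as in Yomdin's work [22].

Sect. 2 recalls the bounds we need from real geometry. Sect. 3 defines the cuts and states the Łojasiewicz inequality. Sect. 4 constructs the templates, and Sect. 5 gives the lower bounds. The Łojasiewicz inequality is proved in the Appendix.

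## 2 Polynomial Bounds in Real Geometry

Throughout, the constants in $O(\cdot)$ depend only on $m$, and $D\ge2$. We write $|\cdot|$ for the Euclidean norm.

### 2.1 Semialgebraic Sets

A set has *size at most $D$* if it is a Boolean combination of sign conditions on at most $D$ real polynomials of degree at most $D$. We call it *simple* if it has size $D^{O(1)}$ and lies in a space of dimension $O(1)$. The following facts come from quantifier elimination, cylindrical decomposition and roadmaps.

**Proposition 2** ([5, Chaps. 5, 7, 11, 14, 16]).

1. A set defined from simple sets by a first-order formula of length $O(1)$ is simple.
2. A simple set is a union of $D^{O(1)}$ sign conditions. It has a cylindrical decomposition into $D^{O(1)}$ simple cells.
3. Two points in one connected component of a simple set are joined inside it by a connected curve made of $D^{O(1)}$ points and Nash arcs. Each arc lies on an irreducible complex curve of degree $D^{O(1)}$.
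4. If a subset of $\mathbb R^{n+O(1)}$ is defined by $s\ge2$ polynomials of degree at most $d$, its projection along $n$ coordinates has size $(sd)^{O(n+1)}$.

### 2.2 Sub-Pfaffian Sets

We call a bounded set *tame* if, after rescaling, it is a restricted sub-Pfaffian set of $*$-format $O(1)$ and $*$-degree $D^{O(1)}$, in the sense of Binyamini and Vorobjov. Only the following properties are used.

**Proposition 3** ([7]). Bounded simple sets are tame, and so are the graphs of $\arctan$ and $\operatorname{artanh}$ over $[-\frac12,\frac12]$. A set defined from tame sets by a first-order formula of length $O(1)$, with variables in bounded intervals, is tame. A tame set has a cylindrical decomposition into $D^{O(1)}$ tame cells.

In particular, every fibre of a tame set has $D^{O(1)}$ connected components. A tame function of one variable is $C^1$ and monotone on the intervals between $D^{O(1)}$ points. A tame map has a tame section over its image.

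**Lemma 4.** Let $Z\subset[-1,1]^{2m}$ be tame. Let $g$ be a real $C^1$ function on a manifold containing $Z$, with $g|_Z$ tame. If $|dg(v)|\le\varepsilon|v|$ for every vector $v$ tangent to a $C^1$ arc in $Z$, then $g(Z)$ has measure at most $D^{O(1)}\varepsilon$.

*Proof.* Let $\gamma:g(Z)\to Z$ be a tame section. Its coordinates are bounded and have $D^{O(1)}$ monotone pieces, so $\int|\gamma'|\le D^{O(1)}$. Integrate the inequality $1=dg(\gamma')\le\varepsilon|\gamma'|$. ∎

## 3 Taylor Cuts and Coupled Templates

### 3.1 The Cuts

A *direction* of type $\iota$ is a nonzero vector $k\in\mathbb Z^m$ supported on nodes of type $\iota$. Write $y^k=\prod_jy_j^{k_j}$ and $T_N(w)=\sum_{l<N}w^l/l!$. Let $\mathbf e_j$ be the $j$th basis vector.

**Definition 5.** Let $k$ be a direction of type $\iota$, let $c\in\mathbb R$ and let $N\ge1$. The *cut* $(k,c,N)$ is the inequality
$$|z-T_N(\iota\tau)|^2\le(1+|z|^2)\frac{\tau^{2N}}{N!^2},\qquad z=e^{-\iota c}y^k,\quad\tau=k\cdot u-c .\tag{3.1}$$
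A *template* is a finite set of cuts. Its *size* is the maximum of its cardinality and of the numbers $N$ and $|k|_\infty$ occurring in it. It *refutes* $S$ if no point of $S$ satisfies all its cuts.

After clearing a positive monomial, (3.1) is a polynomial inequality. On $\Gamma$ we have $z=e^{\iota\tau}$, and Taylor's formula gives
$$|e^{\iota\tau}-T_N(\iota\tau)|\le\max(1,|e^{\iota\tau}|)\,|\tau|^N/N!\,.\tag{3.2}$$
Hence every cut holds on $\Gamma$, and it holds strictly where $\tau\ne0$. A refutation of $S$ therefore proves that $S$ misses $\mathbb R^n\times\Gamma$.

**Example 6.** In Example 1, take the single cut $((1,-1),0,4)$, so that $z=y_1/y_2$ and $|\tau|\le1$. A counterexample would have $0<z<1+\tau\le2$. The cut then gives
$$z-1-\tau\ge\tau^2/2+\tau^3/6-\sqrt5\,\tau^4/24\ge0,$$
a contradiction.

### 3.2 The Defect

Near the point $u=0$, $y=(1,\dots,1)$, we use the real coordinates $t_j$ given by $y_j=(1+\iota_jt_j)/(1-\iota_jt_j)$. Then $y_j=e^{\iota_jL_j(t_j)}$, where $L_j=2\operatorname{artanh}$ if $\iota_j=1$ and $L_j=2\arctan$ if $\iota_j=i$. On the box $Q=[-\frac12,\frac12]^{2m}$, define the *defect*
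$$\Phi(u,t)=L(t)-u\in\mathbb R^m,\qquad L(t)=(L_j(t_j))_j .$$
Its zero set is $\Gamma\cap Q$, and $|\Phi_j|<2$. The map $\Phi$ is tame, and its derivatives are bounded rational functions.

**Lemma 7.** Suppose that the cut $(k,c,N)$ holds at a point, with $N\ge5$ and $|\tau|\le\frac12$. Then $|y^ke^{-\iota k\cdot u}-1|\le|\tau|^N/10$. If the point lies in $Q$ and $|k\cdot\Phi|\le2$, then $|k\cdot\Phi|\le|\tau|^N$.

*Proof.* Since $|T_N(\iota\tau)|\le e^{1/2}$, the cut forces $|z|\le2$. By (3.1) and (3.2), $|z-e^{\iota\tau}|\le4|\tau|^N/N!$. Dividing by $|e^{\iota\tau}|\ge e^{-1/2}$ gives the first claim. For the second, use $y^ke^{-\iota k\cdot u}=e^{\iota k\cdot\Phi}$ and the bound $|w|\le3|e^{\iota w}-1|$ for $w\in[-2,2]$. ∎

### 3.3 A Uniform Łojasiewicz Inequality

**Theorem 8.** For $m\ge1$ and $D\ge2$, there is an integer $A=D^{O(1)}$ with the following property. Let $S\subset Q$ have size at most $D$, and suppose that $\Phi$ does not vanish on $S$. Then there is a set $\mathcal H$ of at most $A$ pairs $(k,c)$, where $k$ is a direction, $c\in\mathbb R$ and $|k|_\infty,|c|\le A$, such that $(\mathbf e_1,0)\in\mathcal H$ and
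$$|\Phi(u,t)|\ \ge\ \Bigl(\min_{(k,c)\in\mathcal H}|k\cdot u-c|\Bigr)^{A}\qquad\text{for all }(u,t)\in S.\tag{3.3}$$

The proof is in the Appendix. The pair $(\mathbf e_1,0)$ ensures that the minimum is at most $\frac12$. The set $S$ need not be closed, and (3.3) contains no constant that depends on its coefficients.

## 4 The Construction of Exact Templates

### 4.1 Eliminating the Nodes One at a Time

Theorem 8 bounds the defect from below, while a cut bounds one combination of its components from above. Comparing the two bounds removes a node.

**Proposition 9.** Let $S\subset Q$ have size at most $D$, and suppose that $\Phi$ does not vanish on $S$. Then $S$ is refuted by a template of size $D^{O(1)}$.

*Proof.* We use induction on $m$. For $m=0$, the hypothesis says that $S$ is empty.

Let $m\ge1$. Take $A$ and $\mathcal H$ from Theorem 8, and put $N=A+5$. For each $(k,c)\in\mathcal H$, choose $j$ with $k_j\ne0$. Let $S_{k,c}$ be the set of points of $S$ at which $(k,c)$ attains the minimum in (3.3) and the two cuts
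$$(k,c,N),\qquad(\mathbf e_j,0,N)\tag{4.1}$$
hold. This set is simple.

We claim that no point of $S_{k,c}$ satisfies $\Phi_l=0$ for all $l\ne j$. At such a point, Lemma 7 applied to the second cut gives $|\Phi_j|\le2^{-N}$. Hence $|k\cdot\Phi|=|k_j\Phi_j|\le2$, and Lemma 7 applies to the first cut. With $\tau=k\cdot u-c$, we obtain
$$|\tau|^A\le|\Phi|=|\Phi_j|\le|k\cdot\Phi|\le|\tau|^N .$$
Since $|\tau|\le\frac12$ and $N>A$, this forces $\tau=0$ and then $\Phi=0$, contrary to the hypothesis.

Project $S_{k,c}$ along $(u_j,t_j)$. The image is simple, and by the claim the defect of the other $m-1$ nodes does not vanish on it. By induction, it is refuted by a template of size $D^{O(1)}$ in these nodes. The union of these templates and of the cuts (4.1), over all $(k,c)\in\mathcal H$, refutes $S$. ∎

### 4.2 Exactness of the Template Method

**Theorem 10.** For each $m$ there is a constant $C(m)$ with the following property. Let $s,d,B\ge2$, and let $S\subset\mathbb R^n\times[-B,B]^m\times G$ be defined by a Boolean combination of sign conditions on $s$ real polynomials of degree at most $d$. Then $S$ misses $\mathbb R^n\times\Gamma$ if and only if $S$ is refuted by a template of size at most
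$$\bigl(B\,(sd)^{n+1}\bigr)^{C(m)} .$$

*Proof.* A refutation is sufficient because cuts hold on $\Gamma$. Conversely, suppose that $S$ misses $\mathbb R^n\times\Gamma$. Cuts do not involve $x$, so we may replace $S$ by its projection along $x$. This has size at most $D=(sd)^{O(n+1)}$.

Cover $[-B,B]^m$ by $B^{O(1)}$ cubes $|u-v|_\infty\le\frac12$ with $v\in\mathbb Z^m$. For each cube, let $S_v$ be the part of $S$ above it which satisfies the cuts $(\mathbf e_j,v_j,5)$ for all $j$. Consider the affine map
$$(u,y)\mapsto\bigl(u-v,\ (e^{-\iota_jv_j}y_j)_j\bigr).$$
It preserves $\Gamma$ and takes the cut $(k,c,N)$ to $(k,c-k\cdot v,N)$. On the image of $S_v$, Lemma 7 gives $y_j=e^{\iota_jw_j}$ with $w_j$ real and $|w_j|\le0.51$. Hence this image is a simple subset of $Q$ in the coordinates $(u,t)$.

Refute it by Proposition 9, translate the cuts back, and add the cuts $(\mathbf e_j,v_j,5)$. The union over $v$ refutes $S$. ∎

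**Corollary 11.** In (1.1), let $K=\{g_1\ge0,\dots,g_s\ge0\}$, let $f$ and the $g_l$ have degree at most $d$, and suppose that $f^*$ is finite. There is a template $\{P_1\ge0,\dots,P_M\ge0\}$ of size $(B(sd)^{n+1})^{O(1)}$ such that
$$f^*=\inf\{f:\ g_1,\dots,g_s,P_1,\dots,P_M\ge0\}.$$
Moreover, there is a polynomial identity
$$\sigma\cdot(f-f^*)=(f-f^*)^{2r}+\sigma',$$
where $r\in\mathbb N$ and $\sigma,\sigma'$ lie in the preordering generated by the $g_l$ and the $P_l$. Its degree is bounded in terms of $n,m,s,d,B$ alone.

*Proof.* Apply Theorem 10 to $K\cap\{f<f^*\}$. The relaxed infimum is then at least $f^*$, and it is at most $f^*$ because the cuts hold on $\Gamma$. The identity is the Krivine–Stengle Positivstellensatz [20], and its degree is bounded by [18]. ∎

We do not claim that the degree of this identity is polynomial. However, given the numbers $c$ and $e^{\iota c}$, the lower bound can be checked with $(B(sd)^{n+1})^{O(1)}$ arithmetic operations and comparisons. One eliminates $x$, and then decides a system in $O(1)$ variables [5].

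For strict inequalities on compact sets, the cuts can be made rational. The margin then affects only the precision of their coefficients.

**Corollary 12.** If $S$ in Theorem 10 is compact and misses $\mathbb R^n\times\Gamma$, the cuts can be replaced by equally many polynomial inequalities with rational coefficients and no larger degrees. These hold on $\Gamma\cap\{|u|_\infty\le B\}$ and have no common solution in $S$.

*Proof.* Write the cuts as $P_l\ge0$. By compactness, $\min_lP_l\le-\mu$ on $S$ for some $\mu>0$. Take a compact set containing the projection of $S$ and $\Gamma\cap\{|u|_\infty\le B\}$. Choose rational polynomials with $P_l\le\tilde P_l<P_l+\mu$ on this set. ∎

## 5 Lower Bounds on the Size of Templates

The exponent of $d$ in Theorem 10 must grow linearly with $n$, and a power of $B$ is necessary.

**Proposition 13.**

1. For $m=1$ and $d\ge2n\ge2$, there is an instance with $s=n+2$ and $B=2$ which misses $\mathbb R^n\times\Gamma$ and needs at least $\lfloor d/n\rfloor^n$ cuts.
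2. For $m=2$ and $B\ge2\pi$, there is an instance with $n=0$ and bounded $s,d$ which misses $\Gamma$ and needs at least $\frac12\sqrt{B/2\pi}$ cuts.

*Proof.* A cut holds strictly on $\Gamma$ outside its hyperplane $k\cdot u=c$. So the hyperplanes of a refuting template must cover every point of $\mathbb R^n\times\Gamma$ in the closure of $S$.

For part 1, let $\iota_1=1$ and $r=\lfloor d/n\rfloor$. Restrict $x$ to $\{0,\dots,r-1\}^n$ by $n$ equations, and impose $u=\sum_lx_lr^{-l}$. Let $P(x)$, of degree at most $d$, interpolate $e^u$ on this grid, and impose $y<P(x)$. The closure of this set meets $\mathbb R^n\times\Gamma$ at $r^n$ distinct values of $u$. Each needs its own cut.

For part 2, let $\iota_1=\iota_2=i$ and
$$S=\{2\pi u_2=u_1^2,\ u_2\le B,\ y_1=1,\ y_2\ne1\}.$$
This set misses $\Gamma$. Its closure meets $\Gamma$ above the points $(2\pi l,2\pi l^2)$ with $l\in\mathbb Z$ and $|l|\le\sqrt{B/2\pi}$. A line contains at most two of them. ∎

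## 6 Conclusion

Once the addition theorems are built into the template, tightness no longer forces its size to grow. For a fixed number of transcendental terms, every elementary inequality on a bounded range reduces exactly to a polynomial one. The cost has the same form as the classical bounds for polynomial systems.

Several questions remain. We have not estimated $C(m)$. The centres $c$ are real numbers, in general transcendental, and we give no algorithm to find them, so the result does not decide tight inequalities in the Turing model. It would also be useful to remove the dependence on $B$ for nodes of type $1$, and to treat elliptic functions.

## Appendix: Proof of Theorem 8

A linear combination of logarithms can be close to an algebraic function only if some monomial is nearly constant (A.1). Points of $S$ with small defect lie near sets on which the forms $d\Phi_j$ are nearly dependent (A.2). The coefficients of this dependence are nearly constant, so these points lie in thin slabs (A.3). Finally, the centres of the slabs can be chosen independently of the scale (A.4).

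### A.1 Logarithms Along Algebraic Arcs

**Lemma 14.** There is an integer $W=D^{O(1)}$ with the following property. Let $y_1,\dots,y_m$ be nonzero meromorphic functions of degree at most $D$ on a compact Riemann surface, and let $k\in\mathbb Z^m$. Let $\ell$ be a simple closed curve which is a component of a level set $\{|y^k|=R\}$ and contains no zero or pole of any $y_j$. Then each $y_j$ has winding number at most $W$ in absolute value along $\ell$.

The point is that $W$ does not depend on $k$.

*Proof.* We may assume that $y_j$ is nonconstant. For generic $\vartheta$, the preimage under $y_j$ of the ray $e^{i\vartheta}\mathbb R_{>0}$ consists of at most $D$ analytic arcs. Each is parametrized by $r=|y_j|\in(0,\infty)$ and contains no zero or pole of any $y_l$. The absolute winding number is at most the number of points of $\ell$ on these arcs.

Each $y_l$ is related to $y_j$ by an irreducible polynomial of degree at most $2D$. Along an arc, the graph of $r\mapsto y_l$ is therefore simple. So is the graph of the analytic function
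$$r\mapsto\frac{d}{dr}\log|y^k|=\sum_lk_l\operatorname{Re}\frac{y_l'}{y_l},$$
with a bound independent of $k$, because the $k_l$ occur only as coefficients.

If this function is not identically zero, it has $D^{O(1)}$ zeros. By Rolle's theorem, the arc then meets $\ell$ in $D^{O(1)}$ points. If it is identically zero and the arc meets $\ell$, then the arc lies in $\ell$. This is impossible, since $y_j$ is bounded on $\ell$. ∎

Put $H=(2mW)^m$, and let $a\in\mathbb R^m$ be nonzero. A direction $k$ of type $\iota$ is *adapted* to $a$ if $|k|_\infty\le H$ and, for some integer $1\le q\le H$,
$$\Bigl|\,q\,\frac{a_j}{|a|_\infty}-k_j\Bigr|\le\frac1{2mW}\qquad\text{for all }j\text{ of type }\iota .\tag{A.1}$$
Every $a$ has an adapted direction. Indeed, take for $\iota$ the type of a largest coordinate of $a$, and apply Dirichlet's approximation theorem.

**Lemma 15.** There is $A_1=D^{O(1)}$ with the following property. Let $\gamma\subset Q$ be a Nash arc on an irreducible complex curve of degree at most $D$. Suppose that $|a|_\infty\ge1$ and that $|a\cdot d\Phi(v)|\le\varepsilon|v|$ for all $v$ tangent to $\gamma$. If $k$ is adapted to $a$, then $\lambda=k\cdot L(t)$ varies along $\gamma$ by at most $A_1\varepsilon^{1/A_1}$.

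*Proof.* We may assume that $|a|_\infty=1$. Let $\iota$ be the type of $k$. Suppose that $\lambda(\gamma)$ contains an interval $J$ of length $\eta\in(0,1]$. We show that
$$1\le\varepsilon\,(2/\eta)^{D^{O(1)}} .\tag{A.2}$$
This suffices, since $\lambda$ varies by at most $3mH$ on $Q$.

*Step 1: an algebraic function.* Let $\mathcal C$ be the compact Riemann surface of the curve. Its genus is at most $D^2$, and the functions $u_j,y_j$ have degree at most $D$ on it. Define
$$z=y^k,\qquad\omega=\sum_ja_j\Bigl(\frac{dy_j}{\iota_jy_j}-du_j\Bigr),\qquad\varphi=\frac{\omega}{dz/z}.$$
On $\gamma$ we have $z=e^{\iota\lambda}$ and $\omega=a\cdot d\Phi$. In particular, $z$ is nonconstant, of degree at most $mHD$.

The form $\omega$ has $O(D)$ poles and $dz/z$ has $O(D^2)$ zeros, counted with multiplicity. Hence $\varphi$ has degree $O(D^2)$, and there is an irreducible relation
$$\sum_lP_l(z)\varphi^l=0\tag{A.3}$$
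of degree $D^{O(1)}$.

Let $\Sigma\subset\mathbb C$ consist of $0$, the roots of the nonzero $P_l$, the finite critical values of $z$, and the finite values of $z$ at poles of the $u_j$ and at zeros and poles of the $y_j$. It has $M=D^{O(1)}$ elements. Put $\beta=\eta/(8M)$.

*Step 2: a path avoiding $\Sigma$.* Write $z=e^\zeta$ with $\zeta\in\mathbb C/2\pi i\mathbb Z$. Call a circle $\operatorname{Re}\zeta=\text{const}$, or a line $\operatorname{Im}\zeta=\text{const}$, *good* if its distance from $\log(\Sigma\setminus\{0\})$ is at least $\beta$.

For $w\in J$, consider the circle through $\zeta=w$ if $\iota=1$, and the line through $\zeta=iw$ if $\iota=i$. It is good except for a set of $w$ of measure at most $\eta/4$. Also, $\gamma$ has length at most $2mD$. So the values taken by $\lambda$ where its derivative in arc length is smaller than $\eta/(8mD)$ in absolute value have measure at most $\eta/4$.

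We can therefore choose $p_0\in\gamma$, nonsingular on the complex curve, such that the circle or line attached to $\lambda(p_0)$ is good and
$$|\varphi(p_0)|\le8mD\,\varepsilon/\eta .$$
If $\iota=1$, let $\Pi$ be this circle. If $\iota=i$, choose a good circle with $|\operatorname{Re}\zeta|\le1$, and let $\Pi$ be its union with the segment of the good line joining it to $i\lambda(p_0)$. We regard $\Pi$ as a subset of the $z$-plane. Let $\tilde\Pi$ be the component of $z^{-1}(\Pi)$ containing $p_0$.

*Step 3: $\varphi$ stays small on $\tilde\Pi$.* For $z\in\Pi$ and $\xi\in\Sigma$ we have $|z-\xi|\ge\beta|z|/2$. Moreover, $|z|$ varies on $\Pi$ by a factor at most $e$. Thus $|z-\xi|$ varies by a factor $O(1/\beta)$. For each nonzero $P_l$, it follows that $\log|P_l|$ varies on $\Pi$ by at most $D^{O(1)}\log(2/\eta)$.

Suppose that $\varphi\not\equiv0$. Then $\varphi$ is finite and nonzero on $\tilde\Pi$, because the first and last coefficients of (A.3) do not vanish there. At each point, the two largest terms of (A.3) agree in modulus up to a factor $D^{O(1)}$. So, for some $l\ne l'$,
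$$\log|\varphi|=\frac{\log|P_{l'}(z)|-\log|P_l(z)|}{l-l'}+O(\log D).$$
The values of $\log|\varphi|$ on $\tilde\Pi$ thus lie in $D^{O(1)}$ intervals of length $D^{O(1)}\log(2/\eta)$. These values form a connected set. Hence
$$|\varphi|\le\varepsilon\,(2/\eta)^{D^{O(1)}}\quad\text{on }\tilde\Pi.\tag{A.4}$$
This also holds if $\varphi\equiv0$.

*Step 4: a period.* The covering $\tilde\Pi\to\Pi$ is unramified. So $\tilde\Pi$ contains a simple closed curve $\ell$ which covers the circle of $\Pi$ exactly $\nu$ times, with $1\le\nu\le mHD$. Let $n_j$ be the winding number of $y_j$ along $\ell$. Then $\sum_jk_jn_j=\nu$, and $|n_j|\le W$ by Lemma 14. We have
$$\oint_\ell\omega=2\pi i\sum_{\iota_j=1}a_jn_j+2\pi\sum_{\iota_j=i}a_jn_j .$$
By (A.1), $q\sum_{\iota_j=\iota}a_jn_j\ge\nu-\frac12\ge\frac12$. Therefore
$$\frac\pi H\le\Bigl|\oint_\ell\omega\Bigr|\le2\pi\nu\max_\ell|\varphi| .$$
Together with (A.4), this proves (A.2). ∎

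### A.2 Descent on the Dimension

Until the last paragraph of the proof, $S\subset Q$ is compact, has size at most $D$, and contains no zero of $\Phi$. Let $0<\delta\le\delta_0$, where $\delta_0<1$ is sufficiently small in terms of $m$. Put
$$b=4^{m+1},\qquad\eta_r=\delta^{(2b)^r},\qquad E=b(2b)^{2m}.$$
We define compact sets $S=S_{2m}\supset\dots\supset S_0\supset S_{-1}=\emptyset$, depending on $\delta$, with $\dim S_r\le r$.

Suppose that $S_r$ is given. Write $\eta=\eta_r$ and $\varepsilon_j=\eta^{4^j}$. Let $\mathcal M$ be the set of points near which $S_r$ is a $C^2$ manifold of dimension $r$. For a set $I$ of $r$ coordinates, with projection $\pi_I$, let $\mathcal M_I$ be the open subset of $\mathcal M$ where $|v|<2m|\pi_Iv|$ for all nonzero tangent vectors $v$. Choosing a largest minor of a tangent basis shows that these sets cover $\mathcal M$.

On $\mathcal M_I$ we use the local coordinates $(p_l)_{l\in I}$. The gradients
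$$g_j=(\partial_l\Phi_j)_{l\in I}\in\mathbb R^r$$
are $C^1$, semialgebraic and of norm $O(1)$. Let $h_j=(h_{j,l})_{l\in I}$ be the component of $g_j$ orthogonal to $g_1,\dots,g_{j-1}$. It is $C^1$ wherever $h_1,\dots,h_{j-1}$ are nonzero. Consider the $O(1)$ subsets
$$\mathcal M_I,\qquad\mathcal M_I\cap\{|h_j|\le\varepsilon_j\},\qquad\mathcal M_I\cap\{h_1,\dots,h_{j-1}\ne0,\ |\partial_{l'}h_{j,l}|\le\varepsilon_j/\eta\}.\tag{A.5}$$
Let $S_{r-1}$ be the union of $S_r\setminus\mathcal M$ and of the boundaries of these subsets relative to $S_r$. It is compact and has dimension less than $r$.

For $1\le\rho\le m$, let $U=U_{r,I,\rho}$ be the subset of $\mathcal M_I$ where
$$|h_j|>\varepsilon_j\ \ (j<\rho),\qquad|h_\rho|\le\varepsilon_\rho,\qquad|\partial_{l'}h_{\rho,l}|\le\varepsilon_\rho/\eta\ \ (l,l'\in I).$$
Put
$$Z=Z_{r,I,\rho}=U\cap\{\Phi_1=\dots=\Phi_{\rho-1}=0\}.$$
Near $U$, write $h_\rho=\sum_ja_jg_j$ with $a_\rho=1$ and $a_j=0$ for $j>\rho$. This defines a semialgebraic $C^1$ map $a$ with $|a|_\infty\ge1$.

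All these definitions are first-order of length $O(1)$. So the sets $S_r$ and $U$ and the graphs of $g_j$ and $a$ are simple, and the sets $Z$ are tame. This remains true when $\delta$ is treated as a variable.

Finally, suppose that $|h_j|>\varepsilon_j$ for all $j<\rho$, where $\rho\le m+1$. The singular values of $(g_j)_{j<\rho}$ are $O(1)$, and their product is $\prod_{j<\rho}|h_j|\ge\varepsilon_\rho^{1/3}$. Hence there is $\kappa>0$, depending only on $m$, such that
$$\Bigl|\sum_{j<\rho}w_jg_j\Bigr|\ge\kappa\,\varepsilon_\rho^{1/3}|w|\qquad\text{for all }w\in\mathbb R^{\rho-1}.\tag{A.6}$$

**Lemma 16.** Every $p\in S$ with $|\Phi(p)|\le\delta^E$ is within distance $O(\delta)$ of one of the sets $Z$.

*Proof.* We prove by induction on $r$ that the conclusion holds for $p\in S_r$ with $|\Phi(p)|\le\eta_r^b$. The case $r=2m$ is the lemma. Write $\eta=\eta_r$.

Suppose first that some $p'\in S_{r-1}$ is within distance $4m\eta$ of $p$. Then $r\ge1$ and $|\Phi(p')|=O(\eta)\le\eta^{1/2}=\eta_{r-1}^b$. The induction hypothesis applies to $p'$.

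Otherwise, let $V$ be the component of $S_r\setminus S_{r-1}$ containing $p$. Each set in (A.5) contains $V$ or is disjoint from it. Choose $I$ with $V\subset\mathcal M_I$. The intersection of $V$ with the closed ball of radius $4m\eta$ about $p$ is compact. A path from $p$ with unit speed in the coordinates $I$ stays in this ball for time $2\eta$.

Let $\rho$ be the first index with $|h_\rho|\le\varepsilon_\rho$ on $V$, or $m+1$ if there is none. Put $\Psi=(\Phi_j)_{j<\rho}$. By (A.6), the gradient of $|\Psi|$ has norm at least $\kappa\varepsilon_\rho^{1/3}\ge\kappa\eta^{b/3}$ wherever $\Psi\ne0$ on $V$. Gradient descent from $p$ at unit speed therefore reaches a point $p''\in V$ with $\Psi(p'')=0$, in time at most $\eta^{2b/3}/\kappa\le\eta$. Since $\Phi$ has no zero on $S$, it follows that $\rho\le m$.

Suppose that $|\partial_{l'}h_{\rho,l}|>\varepsilon_\rho/\eta$ at some point of $V$. Then this holds on all of $V$, with constant sign. Following $\partial_{l'}$ from $p$ for time $2\eta$ changes $h_{\rho,l}$ by more than $2\varepsilon_\rho$. This contradicts $|h_\rho|\le\varepsilon_\rho$. Hence $V\subset U_{r,I,\rho}$ and $p''\in Z_{r,I,\rho}$. ∎

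### A.3 The Estimate at One Scale

**Lemma 17.** On each connected component of a set $Z$, the map $a$ varies by at most $D^{O(1)}\delta$.

*Proof.* Near $U$ in $\mathcal M_I$, consider the form
$$\theta=\sum_ja_j\,d\Phi_j=\sum_{l\in I}h_{\rho,l}\,dp_l .$$
On $U$, its differential $d\theta=\sum_{j<\rho}da_j\wedge d\Phi_j$ has norm $O(\varepsilon_\rho/\eta)$. If $v$ is tangent to an arc in $Z$, then $d\Phi_j(v)=0$ for $j<\rho$. Thus
$$d\theta(v,\cdot)=\sum_{j<\rho}da_j(v)\,d\Phi_j .$$
By (A.6), $|da(v)|=O(\varepsilon_\rho^{2/3}/\eta)\,|v|=O(\delta)\,|v|$. For fixed $\delta$, (A.6) also shows that $a$ is bounded on $U$, so $a|_Z$ is tame. By Lemma 4, each $a_j(Z)$ has measure at most $D^{O(1)}\delta$. The image of a component is an interval, and the claim follows. ∎

**Lemma 18.** There are a number $A_2=D^{O(1)}$, a set $\mathcal K$ of directions with $|k|_\infty\le H=D^{O(1)}$, and sets $F_k(\delta)\subset\mathbb R$ for $k\in\mathcal K$ and $0<\delta\le\delta_0$, such that:

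1. each set $\{(\delta,c):c\in F_k(\delta)\}$ is tame;
2. $F_k(\delta)$ has measure at most $A_2\delta^{1/A_2}$;
3. if $p=(u,t)\in S$ and $|\Phi(p)|\le\delta^E$, then $k\cdot u\in F_k(\delta)$ for some $k\in\mathcal K$.

*Proof.* For $a^0\in\mathbb R^m$ and $\varepsilon>0$, the set
$$Y=\Bigl\{p\in U:\ \Bigl|\sum_ja_j^0g_j(p)\Bigr|\le\varepsilon\Bigr\}$$
is simple, with a bound independent of $a^0$, $\varepsilon$ and $\delta$. Let $D_1=D^{O(1)}$ bound the number and the degrees of the arcs given by Proposition 2(3) for all these sets. Define $W$, $H$ and adaptedness as in A.1, with $D_1$ in place of $D$. Let $\mathcal K$ be the set of all directions with $|k|_\infty\le H$.

Let $F_k(\delta)$ be the set of $c$ for which there is a point $(u',t')$, in one of the sets $Z$, such that
$$k\text{ is adapted to }a(u',t')\qquad\text{and}\qquad|c-k\cdot L(t')|\le C_0H\delta .$$
Here $C_0=O(1)$ is sufficiently large. Adaptedness is a simple condition on $a$, so property 1 holds. Property 3 follows from Lemma 16, the existence of adapted directions, and the identity $k\cdot u=k\cdot L(t)-k\cdot\Phi$.

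For property 2, let $X$ be a component of a set $Z$, and suppose that $k$ is adapted to the value $a^0$ of $a$ at some point of $X$. By Lemma 17 and the bound $|h_\rho|\le\delta$, we have $X\subset Y$ with $\varepsilon=D^{O(1)}\delta$. Since $X$ is connected, any two of its points are joined in $Y$ by at most $D_1$ arcs of degree at most $D_1$. Along these arcs, $|a^0\cdot d\Phi(v)|\le\varepsilon|v|$. By Lemma 15, $k\cdot L$ varies on $X$ by at most $D_1A_1\varepsilon^{1/A_1}$. There are $D^{O(1)}$ components, which gives property 2. ∎

### A.4 Passing to All Scales

For $k\in\mathcal K$ and $|c|\le mH$, define
$$\psi_k(c)=\inf\bigl\{\delta\in(0,\delta_0/2]:\ c\in F_k(\delta')\text{ for all }\delta'\in[\delta,2\delta]\bigr\},$$
with $\psi_k(c)=1$ if this set is empty. This function is tame.

Every interval $[\delta,2\delta]$ contains an integer power of $2$. So, for $0<w<1$, the set $\{\psi_k<w\}$ is covered by the sets $F_k(2^{-l})$ with $2^{-l}\le\min(2w,\delta_0)$. Summing the bounds of Lemma 18 gives
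$$\operatorname{meas}\{\psi_k<w\}\le4A_2^2\,w^{1/A_2}.$$

Choose a set $C_k$ of $D^{O(1)}$ points, including $\pm mH$, between which $\psi_k$ is monotone. If $c\notin C_k$, then $\psi_k\le\psi_k(c)$ on the open interval from $c$ to one of its two neighbours in $C_k$. Hence
$$\operatorname{dist}(c,C_k)\le4A_2^2\,\psi_k(c)^{1/A_2}\qquad\text{whenever }\psi_k(c)<1.\tag{A.7}$$
Let $\mathcal H$ consist of $(\mathbf e_1,0)$ and of the pairs $(k,c)$ with $k\in\mathcal K$ and $c\in C_k$.

Take $p=(u,t)\in S$. Put $\delta_p=|\Phi(p)|^{1/E}>0$ and $\tau=\min_{\mathcal H}|k\cdot u-c|\le\frac12$. By Lemma 18, the sets
$$\{\delta:\ k\cdot u\in F_k(\delta)\},\qquad k\in\mathcal K,$$
cover $[\delta_p,\delta_0]$. Together they consist of at most $\Lambda=D^{O(1)}$ points and intervals, with $\Lambda$ independent of $p$.

Suppose that $4^\Lambda\delta_p\le\delta_0$. Comparing logarithmic lengths shows that one of these intervals contains an interval $[\delta,2\delta]\subset[\delta_p,4^\Lambda\delta_p]$. For the corresponding $k$, we have $\psi_k(k\cdot u)\le4^\Lambda\delta_p<1$. Then (A.7) gives
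$$\delta_p\ge4^{-\Lambda}\Bigl(\frac{\tau}{4A_2^2}\Bigr)^{A_2}.$$
In the remaining case, $\delta_p>4^{-\Lambda}\delta_0$. Since $\tau\le\frac12$, both cases give $|\Phi(p)|=\delta_p^E\ge\tau^A$ for some $A=D^{O(1)}$ depending only on $D$ and $m$. We enlarge $A$ so that it also bounds the cardinality and the entries of $\mathcal H$. This proves Theorem 8 for compact $S$.

For a general $S\subset Q$, write $S$ as a union of sign conditions, and replace each strict inequality $P>0$ by $P\ge1/\nu$. This gives an increasing sequence of compact sets $S^\nu$ with union $S$. Their sizes are $D^{O(1)}$, uniformly in $\nu$, so the compact case gives sets $\mathcal H^\nu$ with one common value of $A$. Along a subsequence, the cardinalities and the directions are constant and the centres converge. Each $p\in S$ lies in $S^\nu$ for large $\nu$, and (3.3) passes to the limit. ∎
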